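# Minimax Estimation of Subgraph Densities from Jittered Networks under Edge Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jittering releases a whole network under edge differential privacy by flipping its dyads at random. We ask how accurately the subgraph densities of an arbitrary network on $p$ nodes can be recovered from such a release when the privacy level $\pi$ tends to zero. We prove that every subgraph density can be estimated with error $O\{(\pi^2p)^{-1}\}$. This is the square of the error given by the classical counting lemma, and it holds where the variance of the method of moments diverges. For $p^{-1/2}\lesssim\pi\lesssim p^{-1/3}$, the rate is minimax up to a logarithmic factor for every motif containing two triangles with a common edge, including all cliques on four or more nodes. For an infinite family of these motifs we determine the entire trade-off up to such a factor. It has three phases, with rates $(\pi p)^{-1}$, $(\pi^5p^2)^{-1}$ and $(\pi^2p)^{-1}$, separated at $\pi\asymp p^{-1/4}$ and $\pi\asymp p^{-1/3}$. The proofs rest on a second-order counting lemma for dependent sub-Gaussian matrices and on a comparison of two latent geometric models.

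## 1. Introduction.

A network is often worth publishing for its overall structure and risky to publish because of its individual links. Edge differential privacy (Nissim, Raskhodnikova and Smith, 2007) limits what a release reveals about any one link. Jittering, or dyadwise randomized response, meets this requirement by flipping each entry of the adjacency matrix at random (Karwa, Krivitsky and Slavković, 2017). Its advantage over noisy summary statistics is that one release serves analyses which nobody specified in advance. It is therefore important to know how accurate those analyses can be under strict privacy.

Chang, Hu, Kolaczyk, Yao and Yi (2024) examine this for the $\beta$-model on $p$ nodes, with the privacy level $\pi$ tending to zero. Their moment-based estimator changes its rate at $\pi\asymp p^{-1/4}$, and their theory stops near $\pi\asymp p^{-1/3}$. Both exponents come from the variance of one estimator in one model. This raises two questions. Are there network statistics for which the best possible error undergoes such transitions? And what can be learned below $p^{-1/3}$ without a model? Mandal and Nandy (2026) obtain minimax bounds for the $\beta$-model when degrees are privatized, but that setting addresses neither question.

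We answer both for subgraph densities, the basic model-free summaries of a network. Their standard estimator is the unbiased method-of-moments estimator of Chang, Kolaczyk and Yao (2022); see also Imola, Murakami and Chaudhuri (2021). For fixed small $\pi$, its error $p^{-1}$ is optimal among noninteractive local mechanisms for triangles (Eden et al., 2023) and cliques (Suppakitpaisarn et al., 2025). With two rounds of interaction, Chen and Peng (2026) obtain error $O(p^{-3/2}\pi^{-e})$ for a motif with $e$ edges.

These guarantees deteriorate quickly as $\pi\to0$. For the $k$-clique, the variance of the moment-based estimator vanishes only if $\pi\gg p^{-1/(k-1)}$. A different route is to approximate all cuts from the jittered network (Gupta, Roth and Ullman, 2012) and apply the counting lemma (Lovász, 2012). This gives error $O\{(\pi^2p)^{-1/2}\}$, the best general bound under strict privacy of which we are aware.

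Our results are the following.

- First, every subgraph density of every network can be estimated with error $O\{(\pi^2p)^{-1}\}$. The exponents do not depend on the motif, and there is no logarithmic factor.
- Second, for $p^{-1/2}\lesssim\pi\lesssim p^{-1/3}$ this rate is optimal up to a logarithmic factor whenever the motif contains a *diamond*, that is, two triangles sharing an edge. Such motifs are polynomially harder to estimate than the triangle.
- Third, for the diamond and an infinite family of motifs containing it, we determine all three phases of the minimax rate. The transitions occur at $p^{-1/4}$ and $p^{-1/3}$, so these exponents belong to the release mechanism itself.

Section 2 sets up the problem, Section 3 states the main results, and Section 4 explains the two ideas behind them. All proofs are in the supplement that follows.

*Notation.* Put $[m]=\{1,\ldots,m\}$. For matrices, $\|A\|$ and $|A|_F$ are the operator and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\circ$ and $\otimes$ are the entrywise and Kronecker products. The Euclidean norm of a vector is $|x|$. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the motif, and $p$ is taken sufficiently large. A *Gaussian matrix* has independent standard normal entries. A subgraph $F\subset H$ is a set of edges of $H$; it has $e(F)$ edges, which touch $v(F)$ vertices.

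## 2. Edge differential privacy and subgraph densities.

### 2.1. Jittering.

Let $X$ be the adjacency matrix of a simple undirected network on $[p]$. The released symmetric matrix $Z$ has independent entries above the diagonal, with
$$
\mathbb P(Z_{ij}=1\mid X_{ij}=0)=\alpha,\qquad \mathbb P(Z_{ij}=0\mid X_{ij}=1)=\beta,
$$
for known $\alpha,\beta\in[0,1/2]$. We assume throughout that
$$
\gamma:=1-\alpha-\beta\in(0,1/4].
$$
Changing one dyad of $X$ changes the probability of any output by a factor of at most $e^\pi$, where $\pi=\log\{1+\gamma/\min(\alpha,\beta)\}$ (Chang et al., 2024, Remark 1). Since $\min(\alpha,\beta)\ge1/4$, we have $\pi\asymp\gamma$. We state all results in terms of $\gamma$.

### 2.2. The moment-based estimator.

A *motif* is a fixed simple graph $H$ on $[k]$ without isolated vertices. Its density in $X$ is
$$
t_H(X)=\frac1{(p)_k}\sum_{\phi}\prod_{e\in H}X_{\phi(e)},
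$$
where $\phi$ ranges over the $(p)_k=p(p-1)\cdots(p-k+1)$ injections from $[k]$ to $[p]$. The minimax risk is
$$
\mathcal R_H=\inf_{\hat t}\max_X\mathbb E|\hat t(Z)-t_H(X)|,
$$
with the maximum taken over all networks on $[p]$.

The variable $Y_{ij}=(Z_{ij}-\alpha)/\gamma$ has mean $X_{ij}$, and the moment-based estimator is $t_H(Y)$. Put
$$
\rho_H=\max_{\emptyset\ne F\subset H}\gamma^{-e(F)}p^{-v(F)/2}.
$$
The following standard calculation is our benchmark.

**Proposition 1.** *The estimator $t_H(Y)$ is unbiased, and $\max_X\operatorname{Var}\{t_H(Y)\}\asymp\rho_H^2$.*

## 3. Minimax rates and phase transition.

### 3.1. Upper bound.

**Theorem 1.** *For every motif $H$,*
$$
\mathcal R_H\lesssim\min\Big(\rho_H,\ \frac1{\gamma^2p}\Big).
$$

**Remark 1.** One synthetic network attains the second bound for all small motifs at once. Take minimax estimators $\hat t_H$ for the motifs with at most $k$ vertices, and let $\hat X$ minimize $\max_H|t_H(\hat X)-\hat t_H|$ over networks. The triangle inequality gives
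$$
\mathbb E\max_H|t_H(\hat X)-t_H(X)|\le\frac{C_k}{\gamma^2p}.
$$
As a function of $Z$, the network $\hat X$ is still $\pi$-edge differentially private.

### 3.2. Lower bounds.

Containment of subgraphs is not required to be induced.

**Theorem 2.** *There is an absolute constant $C$ for which the following hold.*

(a) *For every motif $H$, $\ \mathcal R_H\gtrsim\min\{1,(\gamma p)^{-1}\}$.*

(b) *If $H$ contains a triangle, then $\mathcal R_H\gtrsim\min\{1,(\gamma^2p)^{-3/2}\}$.*

(c) *If $H$ contains a diamond, then*
$$
\mathcal R_H\gtrsim\frac1{\log^Cp}\min\Big(1,\ \frac1{\gamma^2p},\ \frac1{\gamma^5p^2}\Big).
$$

Parts (a) and (b) use standard arguments. Part (c) is the main lower bound.

### 3.3. Phase transition.

Write $\mathcal R_H\approx r$ when $r\log^{-C}p\lesssim\mathcal R_H\lesssim r$, with $C$ as in Theorem 2.

**Condition 1.** Every nonempty $F\subset H$ satisfies $2e(F)\le3v(F)-2$.

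This holds for the diamond. More generally, it holds for every 2-edge-connected motif of maximum degree at most three with at least two vertices of degree two, and it is preserved when trees are attached.

**Theorem 3.** *Let $H$ contain a diamond.*

(a) *If $p^{-1/2}\le\gamma\le p^{-1/3}$, then $\mathcal R_H\approx(\gamma^2p)^{-1}$.*

(b) *If $p^{-1/3}\le\gamma\le p^{-1/4}$ and Condition 1 holds, then $\mathcal R_H\approx(\gamma^5p^2)^{-1}$.*

(c) *If $\gamma\ge p^{-1/4}$ and Condition 1 holds, then $\mathcal R_H\asymp(\gamma p)^{-1}$.*

**Remark 2.** (a) Under Condition 1, the method of moments is nearly optimal down to $\gamma\asymp p^{-1/3}$. It is polynomially suboptimal at $\gamma=p^{-a}$ for $1/3<a<1/2$. For denser motifs the loss is larger. At $\gamma=p^{-2/5}$, its worst-case standard deviation for the 4-clique is of order $p^{2/5}$, the cut-based bound is $p^{-1/10}$, and the minimax rate is $p^{-1/5}$ up to logarithms.

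(b) For the triangle, Theorems 1 and 2 give $\mathcal R_H\asymp(\gamma p)^{-1}+(\gamma^2p)^{-3/2}$ when $\gamma\ge p^{-1/2}$. The triangle and the diamond have different rates, so the shortest cycle of a motif does not determine its difficulty.

(c) For any motif containing a triangle, uniformly consistent estimation is possible if and only if $\gamma^2p\to\infty$.

(d) Three matters are left open. We have not removed the logarithmic factor in Theorem 2(c). For the $k$-clique with $k\ge4$, Condition 1 fails, and our bounds do not match in the range $p^{-1/3}\ll\gamma\ll p^{-1/(k+1)}$; above that range the rate is $(\gamma p)^{-1}$. Finally, the minimax estimator solves a finite linear program of exponential size, and we do not know whether Theorem 1 is attainable in polynomial time.

## 4. The two main constructions.

### 4.1. A second-order counting lemma.

Call a random $p\times p$ matrix $B$ *$\sigma$-sub-Gaussian* if
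$$
\mathbb E\cosh\langle\Theta,B\rangle\le\exp(\sigma^2|\Theta|_F^2/2)\quad\text{for every fixed matrix }\Theta.
$$
Its entries need not be independent. Such a matrix has operator norm of order at most $\sigma p^{1/2}$, so the classical counting lemma bounds a density with $B$ on one edge by $O(\sigma p^{-1/2})$. The next result squares that bound.

**Proposition 2.** *Let $F$ be a graph on $[k]$ with at least four vertices of degree two or more. Let $B_{ij}$, $1\le i<j\le k$, be random $p\times p$ matrices with entries in $[-1,1]$ and an arbitrary joint distribution. Suppose that $B_e$ is $\sigma$-sub-Gaussian for each $e\in F$, where $\sigma\ge1$. Then*
$$
\Lambda:=\frac1{p^k}\sum_{x\in[p]^k}\prod_{i<j}B_{ij}(x_i,x_j)
\qquad\text{satisfies}\qquad
\mathbb E|\Lambda|\le C_k\frac{\sigma^2}p .
$$

To prove Theorem 1, we split $Z$ into two independent noisier copies, as in the graph cloning of Brennan, Bresler and Huleihel (2019). Under any prior, the difference between $X$ and its posterior mean given the first copy is $O(\gamma^{-1})$-sub-Gaussian. A covariance version of this observation appears in El Alaoui and Montanari (2022). We expand $t_H(X)$ around that posterior mean and discard every term covered by Proposition 2. The remaining terms are estimated without bias from the second copy.

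The proof of Proposition 2 uses the low complexity of the gradient of a subgraph count, a principle familiar from Chatterjee and Dembo (2016). Conditioning a factor on a sampled approximation of its gradient halves the bound on its norm and barely changes $\mathbb E\Lambda$. We repeat this until the factors are negligible.

### 4.2. Two latent geometries.

The diamond density averages, over dyads, the product of an edge indicator and two common-neighbor frequencies. We give the two tips of the diamond independent $d$-dimensional latent geometries, with $d$ slightly larger than $\gamma^2p$. Each frequency then fluctuates on the scale $d^{-1/2}$. Under the alternative, the shared edge is correlated with the product of these fluctuations. Under the null it is not. Up to logarithms, the densities differ by $d^{-1}$.

Latent geometry has been tested against independent edges by Bubeck et al. (2016) and, under noise, by Liu and Rácz (2023) and Göbel, Pappik and Schiller (2026). Here both hypotheses carry geometry, so the null is not a product measure. We handle this by simulating the observations at each tip from a random subspace containing its latent space. Given those subspaces, a second moment can be bounded by Gaussian integration.

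# Supplement: Proofs

We use the following known facts.

**Inequality 1.** Let $g$ be a standard normal vector and $A$ a symmetric matrix. If $\|A\|\le1/2$, then
$$
\log\mathbb E\exp\{\langle y,g\rangle+g^\top Ag/2\}\le|y|^2+\operatorname{tr}(A)/2+|A|_F^2/2 .
$$
If instead $A\preceq0$, this holds with $|y|^2/2$ in place of $|y|^2$. Indeed, the expectation equals $\det(I-A)^{-1/2}\exp\{y^\top(I-A)^{-1}y/2\}$, and $-\log(1-x)\le x+x^2$ for $x\le1/2$.

**Inequality 2** (Schur's bound). If $u$ and $v$ have rows $u_i$ and $v_j$, then
$$
\|A\circ(uv^\top)\|\le\|A\|\max_i|u_i|\max_j|v_j|.
$$
This follows by expanding $uv^\top$ over columns and applying the Cauchy–Schwarz inequality.

**Inequality 3** (Tropp, 2015, Theorem 4.1.1, and Gaussian concentration). Let the $n_1\times n_2$ matrix $A$ be linear in a standard normal vector $g$, with $\|A\|\le b|g|$. Put $\varsigma^2=\max(\|\mathbb EAA^\top\|,\|\mathbb EA^\top A\|)$. For $t\ge0$,
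$$
\mathbb P\big[\|A\|>\varsigma\{2\log(n_1+n_2)\}^{1/2}+bt\big]\le e^{-t^2/2}.
$$

**Inequality 4** (Meckes, 2019, Theorem 5.17). Let $R$ be the upper left $d\times d$ block of a Haar orthogonal $n\times n$ matrix, with $d<n$. If $f$ is 1-Lipschitz in Frobenius norm, then $\mathbb P\{f(R)\ge\mathbb Ef(R)+t\}\le e^{-cnt^2}$ for an absolute $c>0$. A net argument then gives $\mathbb E\|R\|\lesssim(d/n)^{1/2}$. Also $\mathbb E|R|_F^2=d^2/n$.

**Inequality 5** (Vershynin, 2012, Corollary 5.35 and Theorem 5.45). The singular values of an $N\times d$ Gaussian matrix, $d\le N$, lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. Also, suppose $y_1,\ldots,y_n$ are independent with $\mathbb Ey_iy_i^\top=I$ and $n^{-1}(\log n)\,\mathbb E\max_i|y_i|^2\to0$. Then $\|n^{-1}\sum_iy_iy_i^\top-I\|\to0$ in probability.

## A. Proof of Proposition 1.

For $F\subset H$ and a fixed symmetric matrix $M$ with entries in $[0,1]$, define
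$$
T_F(X;M)=\frac1{(p)_k}\sum_\phi\prod_{e\in F}(X-M)_{\phi(e)}\prod_{e\in H\setminus F}M_{\phi(e)} .
$$
Let $\xi$ be symmetric, with independent centered entries above the diagonal of variance $O(\gamma^{-2})$. The difference $T_F(X+\xi;M)-T_F(X;M)$ is a linear combination of square-free monomials in $\xi$, one for each copy in $[p]$ of a nonempty $F'\subset F$.

These monomials are centered and orthogonal. The number of copies of $F'$ is of order $p^{v(F')}$. Each has coefficient $O(p^{-v(F')})$ and variance $O(\gamma^{-2e(F')})$. Hence
$$
\mathbb E\{T_F(X+\xi;M)-T_F(X;M)\}^2\lesssim\rho_F^2. \tag{A.1}
$$
Taking $F=H$, $M=0$ and $\xi=Y-X$ gives unbiasedness and the upper bound. When $X$ is complete, all the stated orders are attained, which gives the lower bound. $\square$

## B. Proof of Theorem 1.

Proposition 1 gives $\mathcal R_H\lesssim\rho_H$. For the other bound we may assume $\gamma^2p\ge1$.

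There are finitely many networks and outputs, and the risk is convex on the compact convex set of $[0,1]$-valued estimators. By the minimax theorem, it suffices to bound the Bayes risk under an arbitrary prior on $X$. Jensen's inequality allows us to use a randomized estimator.

For each dyad, independently draw $(\zeta_1,\zeta_2)\in\{-1,1\}^2$ with probability
$$
\frac14\Big\{1+\frac{\gamma^2}{16}\zeta_1\zeta_2+\frac\gamma4(2Y_{ij}-1)(\zeta_1+\zeta_2)\Big\}.
$$
These numbers are nonnegative because $|2Y_{ij}-1|\le2/\gamma$. Given $X$, the two signs are independent with mean $\gamma(2X_{ij}-1)/4$. Thus $Y^{(r)}_{ij}=1/2+2\zeta_r/\gamma$, $r=1,2$, defines two conditionally independent unbiased copies of $X$. We set their diagonals to zero.

Put $M=\mathbb E(X\mid Y^{(1)})$ and $\xi=Y^{(1)}-X$. Then $X-M=\mathbb E(\xi\mid Y^{(1)})-\xi$. Convexity of $\cosh$, Jensen's inequality and Hoeffding's lemma give
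$$
\mathbb E\cosh\langle\Theta,X-M\rangle\le\mathbb E\cosh\langle2\Theta,\xi\rangle\le\exp(16\gamma^{-2}|\Theta|_F^2).
$$
So $X-M$ is $\sigma$-sub-Gaussian with $\sigma^2=32\gamma^{-2}$.

We have $t_H(X)=\sum_{F\subset H}T_F(X;M)$. Let $\mathcal F$ consist of the subgraphs, including the empty one, with at most three vertices of degree two or more. Set
$$
\hat t=\sum_{F\in\mathcal F}T_F(Y^{(2)};M).
$$

For $F\notin\mathcal F$, apply Proposition 2 with $X-M$ on the edges of $F$ and $M$ on the other edges of $H$. On the nonedges of $H$, use the adjacency matrix of the complete graph. The zero diagonals remove all noninjective terms, and we obtain $\mathbb E|T_F(X;M)|\lesssim(\gamma^2p)^{-1}$.

A graph $F\in\mathcal F$ has at most one cycle. Every nonempty $F'\subset F$ therefore satisfies $e(F')\le v(F')$, with equality only if $e(F')\ge3$. Consequently
$$
\gamma^{-e(F')}p^{-v(F')/2}=(\gamma^2p)^{-e(F')/2}p^{\{e(F')-v(F')\}/2}\le\max\{(\gamma p)^{-1},(\gamma^2p)^{-3/2}\}\le(\gamma^2p)^{-1}.
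$$
Applying (A.1) conditionally on $(X,Y^{(1)})$ bounds the error of each retained term. Hence $\mathbb E|\hat t-t_H(X)|\lesssim(\gamma^2p)^{-1}$, uniformly over priors. $\square$

## C. Proof of Theorem 2.

Put $n=\lfloor p/k\rfloor$ and fix a nonempty $F\subset H$. In the *signed $F$-experiment*, the parameter $\theta$ consists of matrices $\theta_e\in[-1,1]^{n\times n}$, $e\in F$. We observe independent signs with means $2\gamma\theta_e(i,j)$. The target is
$$
\tau(\theta)=n^{-v(F)}\sum_x\prod_{\{a,b\}\in F,\ a<b}\theta_{ab}(x_a,x_b),
$$
where $x$ assigns an element of $[n]$ to each vertex of $F$. The three lemmas of this section are proved in Section F.

**Lemma 1.** *The signed $F$-experiment admits an estimator with $\sup_\theta\mathbb E|\hat\tau-\tau(\theta)|\lesssim\mathcal R_H$.*

We compare a null prior, under which $\tau=0$, with an alternative prior, under which $\tau\ge\eta$ with probability $1-o(1)$. Suppose their data laws satisfy
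$$
\mathbb P_1(E)\le C\,\mathbb P_0(E)^{1/2}+o(1) \tag{C.1}
$$
uniformly over events $E$, which may involve auxiliary randomization. Taking $E=\{\hat\tau\ge\eta/2\}$ and using Markov's inequality under both priors gives $\mathcal R_H\gtrsim\eta$. By the Cauchy–Schwarz inequality, (C.1) holds whenever the likelihood ratio has bounded second moment under the null.

### C.1. Parts (a) and (b).

In both cases the null is $\theta=0$.

For (a), let $F$ be an edge and let every entry of $\theta$ equal $\omega=\min\{1,(\gamma n)^{-1}\}$. Then $\tau=\omega$, and the second moment is $(1+4\gamma^2\omega^2)^{n^2}\le e^4$.

For (b), we use the usual rank-one prior; see, for example, Perry et al. (2018). Let $F$ be a triangle and $\theta_{ab}=\omega y_ay_b^\top$. Here $y_1,y_2,y_3$ are independent and uniform on $\{-1,1\}^n$, and $\omega=\min\{1,(4\gamma\sqrt n)^{-1}\}$. Then $\tau=\omega^3$. If $S_1,S_2,S_3$ are independent sums of $n$ uniform signs, the second moment is at most
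$$
\mathbb E\exp\{4\gamma^2\omega^2(S_1S_2+S_2S_3+S_3S_1)\}\le\{\mathbb E\exp(4\gamma^2\omega^2S_1^2)\}^3\le(1-8\gamma^2\omega^2n)^{-3/2}\le2^{3/2}.
$$
This proves both parts. $\square$

### C.2. Part (c).

**Latent variables.** Put $\ell=\log n$, and let $d$ be an integer with $\ell^2\le d\le n^{1/3}$. Let $G$ be a $2n\times n$ Gaussian matrix, and let $O$ be an independent uniform $n\times d$ matrix with orthonormal columns. Then $\Xi=GO$ is a $2n\times d$ Gaussian matrix. Denote its upper and lower halves by $u$ and $v$. Primes denote an independent copy of the whole construction. Define
$$
U=uv^\top/\sqrt d,\qquad U'=u'v'^\top/\sqrt d,\qquad D=U\circ U'.
$$
Let $\mathcal E$ be the event on which the following hold.

- (E1) Each of $u,v,u',v'$ has operator norm at most $2\sqrt n$ and rows of squared length at most $2d$.
- (E2) All entries of $U$ and $U'$ are at most $\ell$ in absolute value.
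- (E3) $\|D\|\le2n/d$.

Gaussian tail bounds show that (E1) and (E2) hold with probability $1-o(1)$. Let $\Sigma_1=n^{-1}\sum_i(u_i\otimes u_i')(u_i\otimes u_i')^\top$, and define $\Sigma_2$ from $v,v'$ in the same way. Since $\mathbb E\max_i|u_i\otimes u_i'|^2\lesssim d^2$, Inequality 5 gives
$$
\|\Sigma_1-I\|+\|\Sigma_2-I\|\to0\quad\text{in probability}. \tag{C.2}
$$
As $\|D\|\le(n/d)(\|\Sigma_1\|\|\Sigma_2\|)^{1/2}$, we conclude that $\mathbb P(\mathcal E)\to1$.

Put $V=\Xi(\Xi^\top\Xi)^{-1/2}$.

**Lemma 2.** *There is a random $d\times d$ matrix $\Psi$, independent of $(G,O)$, with $0\preceq\Psi\preceq I$ and $\mathbb P(\operatorname{tr}\Psi\ge d/200)\to1$, that has the following property. Let*
$$
S=V\Psi^{1/2}g,\qquad W=S+g_0,
$$
*where $g$ and $g_0$ are further independent Gaussian matrices of sizes $d\times n$ and $2n\times n$. From $G$ and independent randomness one can generate $\hat W$ such that the total variation distance between the laws of $(\Xi,W)$ and $(\Xi,\hat W)$ tends to zero.*

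**Lemma 3.** *Let tildes denote the variables obtained by redrawing $(O,O')$ independently while keeping $(G,G')$. There is an absolute constant $C_0$ such that, for $0\le q\le\ell^{-C_0}d/n$,*
$$
\mathbb E\Big\{\mathbf 1_{\mathcal E}\mathbf 1_{\tilde{\mathcal E}}\prod_{i,j\in[n]}(1+qD_{ij}\tilde D_{ij})\Big\}\lesssim1 .
$$

**The priors.** Let $F$ be the diamond with edges $12,13,23,14,24$. Let $\psi(x)=\mathbb E\operatorname{sign}(x+N)$, where $N$ is standard normal, and apply $\psi$ to matrices entrywise. Note that $|\psi(x)|\le|x|$ and $\psi(x)=c_0x+O(|x|^3)$, with $c_0>0$. Set
$$
b=\ell(d/n)^{1/2},\qquad \omega=\min\{1,\ (2\gamma)^{-1}(\ell^{-C_0}d/n)^{1/2}\}.
$$

Under both priors, $\theta_{13}$ and $\theta_{23}$ are the upper and lower halves of $\omega\psi(S)/b$. Likewise, $\theta_{14}$ and $\theta_{24}$ are the halves of $\omega\psi(S')/b$. Set $\theta_{12}=0$ under the null and $\theta_{12}=\omega D/\ell^2$ under the alternative.

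If $\mathcal E$ fails, or an entry of $S$ or $S'$ exceeds $b$ in absolute value, set $\theta=0$ instead. This exception has probability $o(1)$. Indeed, with probability $1-o(1)$ the rows of $V$ have squared length at most $2d/n$, and the entries of $S$ are then conditionally centered normal with variance at most $2d/n$.

**The data laws satisfy (C.1).** Given $S$, the sign of $W_{ij}$ has mean $\psi(S_{ij})$. Multiplying it by an independent sign of mean $2\gamma\omega/b\le1$ produces the data on edges $13$ and $23$, outside the exceptional event. The same applies to $W'$ and edges $14$ and $24$.

Let $\zeta$ be an $n\times n$ array of conditionally independent signs. Its mean is zero under the null and $\sqrt q\,D\mathbf 1_{\mathcal E}$ under the alternative, where $q=4\gamma^2\omega^2/\ell^4\le\ell^{-C_0}d/n$. This conditional law depends on the latent variables only through $(\Xi,\Xi')$. By Lemma 2, one randomized map applied to $(G,G',\zeta)$ therefore reproduces the data under either prior, up to $o(1)$ in total variation.

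The part of the alternative law of $(G,G',\zeta)$ arising from $\mathcal E$ has density
$$
\mathbb E_{O,O'}\Big\{\mathbf 1_{\mathcal E}\prod_{i,j}(1+\sqrt qD_{ij}\zeta_{ij})\Big\}
$$
with respect to the null law. The second moment of this density is the expression in Lemma 3. The remaining part has mass $o(1)$, so (C.1) follows.

**The targets are separated.** Put $\Gamma=\Xi^\top\Xi/(2n)$ and
$$
A=\Gamma^{-1/2}\Psi^{1/2}(gg^\top/n)\Psi^{1/2}\Gamma^{-1/2}.
$$
By Inequality 5, $\Gamma$ and $gg^\top/n$ tend to $I$ in operator norm, in probability. Thus $A\succeq0$, and $\operatorname{tr}A\gtrsim d$ with probability $1-o(1)$.

Outside the exceptional event, the expansion of $\psi$ gives, entrywise,
$$
\frac{\theta_{13}\theta_{23}^\top}{n\omega^2}=\frac{c_0^2}{2\ell^2d}\,uAv^\top+O(b^2).
$$
The left side has entries in $[-1,1]$, and a similar identity holds for edges $14$ and $24$. Under the alternative it follows that
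$$
\frac{\tau(\theta)}{\omega^5}=\frac{c_0^4}{4\ell^6d^3}\operatorname{tr}\{\Sigma_1(A\otimes A')\Sigma_2\}+O(b^2).
$$
By (C.2) and $A\otimes A'\succeq0$, the trace is $\{1+o_{\mathbb P}(1)\}\operatorname{tr}A\operatorname{tr}A'$. Moreover $b^2\le\ell^2n^{-1/3}/d$. Hence $\tau\gtrsim\omega^5/(\ell^6d)$ with probability $1-o(1)$, and
$$
\mathcal R_H\gtrsim\frac{\omega^5}{\ell^6d}.
$$

Choose $d=\min(\lfloor n^{1/3}\rfloor,d_0)$, where $d_0=\lceil\max(\ell^2,4\ell^{C_0}\gamma^2n)\rceil$. If $\omega=1$, then $\omega^5/d\ge1/d_0$. If $\omega<1$, then $d=\lfloor n^{1/3}\rfloor$ and
$$
\omega^5/d\asymp\ell^{-5C_0/2}\gamma^{-5}d^{3/2}n^{-5/2}\asymp\ell^{-5C_0/2}\gamma^{-5}n^{-2}.
$$
Together these give part (c). $\square$

## D. Proof of Theorem 3.

The lower bounds follow from Theorem 2, and the upper bound in (a) follows from Theorem 1. For (b) and (c), it suffices to show that
$$
\rho_H\le\max\{(\gamma p)^{-1},(\gamma^5p^2)^{-1}\}\qquad\text{when }\gamma^3p\ge1 .
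$$
A subgraph on two vertices contributes $(\gamma p)^{-1}$. One on three vertices contributes at most $\gamma^{-3}p^{-3/2}$, the geometric mean of the two terms. If $v(F)\ge4$, Condition 1 gives $e(F)-5\le3\{v(F)-4\}/2$, so
$$
\gamma^{-e(F)}p^{-v(F)/2}\le(\gamma^5p^2)^{-1}(\gamma^3p)^{-\{v(F)-4\}/2}\le(\gamma^5p^2)^{-1}.\qquad\square
$$

## E. Proof of Proposition 2.

Put $\delta=\sigma/\sqrt p$; we may assume $\delta\le1$. For a function of variables in $[p]$, let $|\cdot|_2$ be its root mean square. In particular, $|B|_2=|B|_F/p$. We use the convention $B_{ji}=B_{ij}^\top$.

### E.1. Preliminaries.

The sub-Gaussian property is preserved by conditional expectation and by multiplication by any random scalar in $[-1,1]$. Multiplying one factor by the sign of $\Lambda$, we see that it suffices to bound $\mathbb E\Lambda$.

*Rounding* a matrix to a grid means moving each entry to a neighboring grid point, independently and without bias. This leaves $\mathbb E\Lambda$ unchanged. By Hoeffding's lemma, it increases the squared sub-Gaussian parameter by at most a quarter of the squared mesh. Each matrix will be rounded with meshes taken from the sequence $1/4,1/4,1/8,1/16,\ldots$. All matrices placed on edges of $F$ thus remain $\sqrt2\sigma$-sub-Gaussian. A union bound over $1/4$-nets of the unit sphere gives
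$$
\mathbb E(\|B_e\|/p)^2\lesssim\delta^2,\qquad e\in F. \tag{E.1}
$$

For each $f\in F$, the graph $F\setminus\{f\}$ contains two disjoint edges. Otherwise it would be a star or a triangle, and $F$ would have at most three vertices of degree two or more.

For $a\in\{1,1/2,1/4,\ldots\}$, say that the matrices are *at level $a$* if all their entries lie in $(a/4)\mathbb Z\cap[-1,1]$ and $|B_e|_2\le a$ almost surely for every $e\in F$. An initial rounding puts them at level one. Define
$$
m=m(a)=\Big\lfloor\frac{a^2}{128k^2\delta^2\log(9/a)}\Big\rfloor\le p .
$$

### E.2. The replacement step.

Suppose the matrices are at level $a$ and $m\ge1$. We show that any one $B_f$, $f\in F$, can be replaced by a matrix on the same grid with $|\cdot|_2\le a/2$, while $\mathbb E\Lambda$ changes by $O\{a\delta^2\log(9/a)\}$.

Relabel so that $f=\{1,2\}$. Let $g(x)$ be the product of all factors other than $B_f$. For $I\subset\{3,\ldots,k\}$, let $g_I$ be the average of $g$ over the variables outside $\{1,2\}\cup I$. Put $G=g_\emptyset$, so that $\Lambda=p^{-2}\langle B_f,G\rangle$. The two disjoint edges in $F\setminus\{f\}$ give
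$$
|g_I|_2\le|g|_2\le a^2. \tag{E.2}
$$

For $I=\{c\}$ we need a different bound. Choose a vertex $b\notin\{1,2,c\}$ with two distinct neighbors $b',b''$ in $F$. Let $h$ be the product of the factors involving $b$, other than $B_{bb'}$. It does not depend on $x_{b'}$, and $|h|\le|B_{bb''}(x_b,x_{b''})|$. The average of $g$ over $x_b$ is bounded in absolute value by
$$
\Big|p^{-1}\sum_{x_b}B_{bb'}(x_b,x_{b'})\,h\Big|.
$$
The mean square of this expression over $x_{b'}$ is at most $(\|B_{bb'}\|/p)^2p^{-1}\sum_{x_b}h^2$. Averaging over the other variables and using Jensen's inequality gives
$$
|g_{\{c\}}|_2\le a\|B_{bb'}\|/p. \tag{E.3}
$$

For each $c\in\{3,\ldots,k\}$, independently sample $m$ uniform values of $x_c$ with replacement. Let $\hat G(x_1,x_2)$ be the average of $g$ over the product of these samples. Condition on the matrices and fix $(x_1,x_2)$. Two summands whose sample indices agree exactly on $I$ have covariance $\operatorname{Var}_{x_I}(g_I)$, which is zero for $I=\emptyset$. The proportion of such pairs is at most $m^{-|I|}$. By (E.1)–(E.3),
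$$
\mathbb E|\hat G-G|_2^2\le\sum_{I\ne\emptyset}m^{-|I|}\,\mathbb E|g_I|_2^2\lesssim\frac{a^2\delta^2}m+\frac{a^4}{m^2}\lesssim\delta^4\log^2(9/a).
$$

Set $B^*=\mathbb E(B_f\mid\hat G)$. Then $|B^*|_2\le a$ and $\mathbb E\langle B_f-B^*,\hat G\rangle=0$. Replacing $B_f$ by $B^*$ therefore changes $\mathbb E\Lambda$ by at most
$$
p^{-2}|\mathbb E\langle B_f-B^*,G-\hat G\rangle|\le2a\,\mathbb E|G-\hat G|_2\lesssim a\delta^2\log(9/a).
$$

It remains to show that $B^*$ is usually small. The matrix $\hat G$ is a fixed function of an array of at most $k^2mp$ sampled matrix entries; the labels of the sampled nodes are not needed. Each entry has at most $9/a$ possible values. Hence $\hat G$ takes values in a fixed set of size at most
$$
(9/a)^{k^2mp}\le\exp\{a^2p/(128\delta^2)\}.
$$
For a value $w$ of positive probability, let $B^*(w)$ be the corresponding value of $B^*$. Since $B^*$ is $\sqrt2\sigma$-sub-Gaussian,
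$$
\mathbb P(\hat G=w)\cosh\langle\Theta,B^*(w)\rangle\le\exp(\sigma^2|\Theta|_F^2).
$$
Taking $\Theta=B^*(w)/(2\sigma^2)$ gives $\mathbb P(\hat G=w)\le2\exp\{-|B^*(w)|_F^2/(4\sigma^2)\}$. Summing over the values with $|B^*(w)|_2>a/4$, we obtain
$$
\mathbb P(|B^*|_2>a/4)\le2\exp\Big(\frac{a^2p}{128\delta^2}-\frac{a^2p}{64\delta^2}\Big)\lesssim\frac{\delta^2}{a^2}.
$$

Replace $B^*$ by zero on this event. Since $|B^*|_2|G|_2\le a^3$, this changes $\mathbb E\Lambda$ by $O(a\delta^2)$. Finally, round to the grid $(a/4)\mathbb Z$. The resulting matrix has $|\cdot|_2\le a/2$, as required.

### E.3. Iteration.

Applying the replacement step to each edge of $F$ in turn moves the matrices from level $a$ to level $a/2$. Continue until the first level at which $m(a)=0$. At that level, (E.2) gives
$$
|\Lambda|\le a^3\le128k^2a\delta^2\log(9/a).
$$
Adding the changes over all levels, the original $\mathbb E\Lambda$ is at most a constant multiple of $\delta^2\sum_{j\ge0}2^{-j}\log(9\cdot2^j)$. The series converges, which completes the proof. $\square$

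## F. Proofs of Lemmas 1–3.

### F.1. Proof of Lemma 1.

First suppose that $\theta$ has entries $\pm1$. Given an observed sign $\zeta$, output one with probability $\alpha+\gamma/2+\zeta/4$ and zero otherwise. This is a jittered version of the bit $(1+\theta_e(i,j))/2$.

Choose $k$ disjoint classes of $n$ nodes. Consider networks whose edges lie only in the blocks joining classes adjacent in $H$. We can simulate the jittering of such a network if each block is empty, complete, or, for $e\in F$, equal to $(1+\theta_e)/2$.

Inclusion–exclusion over which blocks are emptied isolates the embeddings of $H$ that use every block. Such an embedding induces a homomorphism $H\to H$ that is onto the edges. Since $H$ has no isolated vertices, this homomorphism is an automorphism. We thus obtain $|\operatorname{Aut}(H)|$ times the number of embeddings sending each vertex to its own class.

Make the blocks outside $F$ complete, and expand $\theta_e=2\{(1+\theta_e)/2\}-1$ for $e\in F$. This expresses $\tau(\theta)$ as a linear combination of $H$-densities of networks whose jittering we can simulate. The number of terms and the coefficients are bounded. Applying a minimax estimator to each term gives risk $O(\mathcal R_H)$ over all sign-valued $\theta$.

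Apply this with $F$ an edge and $\theta$ uniformly distributed on sign matrices. The posterior entries are independent with variance $1-4\gamma^2\ge3/4$. By the Berry–Esseen theorem, the Bayes absolute error for their average is at least of order $n^{-1}$. Hence $\mathcal R_H\gtrsim n^{-1}$.

For general $\theta$, let $\bar\theta$ have independent sign entries with mean $\theta$. Data generated from $\bar\theta$ have the law of data generated from $\theta$. The orthogonal expansion of Section A gives $\mathbb E|\tau(\bar\theta)-\tau(\theta)|\lesssim n^{-1}$. The same estimator therefore has risk $O(\mathcal R_H+n^{-1})=O(\mathcal R_H)$. $\square$

### F.2. Proof of Lemma 2.

**The law of $\Psi$.** Put $\lambda=100n$. Draw a $d\times n$ matrix $a$ with density proportional to
$$
\exp(-|a|_F^2/2)\,\det(I-aa^\top/\lambda)^{-n/2}\,\mathbf 1(\|a\|^2\le\lambda/2),
$$
and set $\Psi=(I-aa^\top/\lambda)^{-1}-I$. Then $aa^\top/\lambda\preceq\Psi\preceq I$.

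On the support, the determinant factor lies between $1$ and $\exp(n|a|_F^2/\lambda)$. Under the standard Gaussian law, the support has probability $1-o(1)$, and $|a|_F^2\le dn/2$ has probability at most $e^{-dn/16}$. Thus
$$
\mathbb P(|a|_F^2\le dn/2)\le2\exp(dn/200-dn/16)\to0 .
$$
This proves the assertion about $\operatorname{tr}\Psi$.

**The posterior of the latent space.** Let $\mathcal V$ be the column space of $\Xi$. The law of $a$ is invariant under left rotations, so the law of $W$ given $\Xi$ depends only on $\mathcal V$.

Given $(V,a)$, the columns of $W$ are independent centered normal vectors with precision matrix $I-Vaa^\top V^\top/\lambda$. Their covariance is at most $2I$, so $\|W\|^2\le\lambda/2$ with probability $1-o(1)$. Let $K=I-WW^\top/\lambda$ on this event, and $K=I$ otherwise.

The normalizing determinant of the likelihood cancels the determinant in the prior. Given $W$ with $\|W\|^2\le\lambda/2$, the density of $(V,a)$ is therefore proportional to
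$$
\exp\{-\operatorname{tr}(a^\top V^\top KVa)/2\}\,\mathbf 1(\|a\|^2\le\lambda/2).
$$
Since $K\succeq I/2$, the indicator has probability $1-o(1)$ under the corresponding Gaussian law of $a$, uniformly in $V$ and $W$. Integrating out $a$ shows that the posterior of $\mathcal V$ is within $o(1)$ in total variation of the law with density proportional to
$$
\det(V^\top KV)^{-n/2} \tag{F.1}
$$
relative to the uniform law on $d$-dimensional subspaces.

Let $\mathbb P^*$ be the law of $(\mathcal V,W)$ with the original marginal for $W$ and with conditional law (F.1). It is within $o(1)$ of the true law.

**An intermediate subspace.** Under $\mathbb P^*$, let $V_\perp$ be an orthonormal basis of $\mathcal V^\perp$. Let $\mathcal L$ be the span of $n$ independent centered normal vectors in $\mathcal V^\perp$ with precision matrix $V_\perp^\top K^{-1}V_\perp$.

The span of $r$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^N$ has density $\det(\Sigma)^{-r/2}\det(L^\top\Sigma^{-1}L)^{-N/2}$ relative to the uniform law, where $L$ is an orthonormal basis of the span (Chikuse, 1990). The conditional density of $\mathcal L$ is thus
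$$
\det(V_\perp^\top K^{-1}V_\perp)^{n/2}\det(L^\top K^{-1}L)^{-(2n-d)/2},
$$
with $L$ now an orthonormal basis of $\mathcal L$ in $\mathbb R^{2n}$. By Jacobi's identity,
$$
\det(V_\perp^\top K^{-1}V_\perp)=\det(V^\top KV)/\det K .
$$
The dependence on $V$ cancels against (F.1). Given $W$, the density of $(\mathcal V,\mathcal L)$ relative to the uniform law on orthogonal pairs therefore depends only on $\mathcal L$.

It follows that, given $W$ and $\Omega:=\mathcal L^\perp$, the subspace $\mathcal V$ is uniform inside $\Omega$. In particular, $W$ and $\mathcal V$ are conditionally independent given $\Omega$. By rotation invariance, $\Omega$ is a uniform $n$-dimensional subspace. So $(\mathcal V,\Omega)$ has the same law as the pair of column spaces of $(\Xi,G)$.

Draw $\hat W$ from the $\mathbb P^*$-law of $W$ given $\Omega$, evaluated at the column space of $G$. Then $(\mathcal V,\hat W)$ has law $\mathbb P^*$. The column space of $G$ is spanned by $\mathcal V$ and $n-d$ normal vectors independent of $\Xi$. Hence $\hat W$, like $W$, is conditionally independent of $\Xi$ given $\mathcal V$. The total variation bound therefore extends from $\mathcal V$ to $\Xi$. $\square$

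### F.3. Proof of Lemma 3.

Put $\varepsilon=qn/d\le\ell^{-C_0}$. We write $\varepsilon_*$ for any deterministic quantity bounded by $C\varepsilon\ell^C$, where $C$ is absolute and does not depend on $C_0$. Finitely many such quantities occur, so all of them tend to zero once $C_0$ is large enough. We repeatedly use $d^3\le n$.

Condition on $(\tilde\Xi,\tilde\Xi')$ satisfying $\tilde{\mathcal E}$. All bounds below are uniform in this conditioning.

Let $R=\tilde O^\top O$ and $T=(I-R^\top R)^{1/2}$. Splitting $O$ into its components parallel and orthogonal to $\tilde O$ gives
$$
u=\mu+g_1T,\qquad v=\nu+g_2T,\qquad\text{where }\mu=\tilde uR,\quad\nu=\tilde vR .
$$
Here $R$ is distributed as in Inequality 4, and $g_1,g_2$ are Gaussian matrices. These three matrices and their primed counterparts are mutually independent and independent of the conditioning. Define
$$
r=n|R|_F^2/d^2,\qquad w=d\|R\|\le d,
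$$
and similarly $r',w'$. By (E1), both $\mu$ and $\nu$ have Frobenius norm at most $2d\sqrt r$, operator norm at most $2\sqrt n\,w/d$, and row lengths at most $w\sqrt{2/d}$.

Put $J=U'\circ\tilde D$ and $s=d^{3/2}\|J\|/n$. Let $\mathcal E'$ be the part of (E1) and (E2) that concerns $u',v'$. On $\mathcal E'$, we have
$$
|J_{ij}|\le\ell^3,\qquad s\le4d,
$$
where the second bound follows from Inequality 2. In Steps 1 and 2, fix $R$ and the primed variables, and assume $\mathcal E'$.

**Step 1: integration over $u$.** On $\mathcal E$, the numbers $qD_{ij}\tilde D_{ij}=qJ_{ij}U_{ij}$ are at most $q\ell^4<1$ in absolute value. Their absolute cubes sum to at most $n^2q^3\ell^{12}\le\varepsilon_*$. Since $\log(1+x)\le x-x^2/2+x^3/3$, the product in the lemma is at most
$$
\exp\Big\{\varepsilon_*+\sum_i\big(\langle y_i,u_i\rangle-u_i^\top Q_iu_i/2\big)\Big\},
$$
where
$$
y_i=\frac q{\sqrt d}\sum_jJ_{ij}v_j,\qquad Q_i=\frac{q^2}d\sum_jJ_{ij}^2v_jv_j^\top .
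$$

Of the restrictions on $(u,v)$, retain only $\|v\|\le2\sqrt n$. Then $\|Q_i\|\le\kappa:=4\varepsilon^2\ell^6d/n$. By Inequality 1, the logarithm of the expectation of the $i$th factor over $u_i$ is at most
$$
\langle y_i,\mu_i\rangle+\tfrac12|y_i-Q_i\mu_i|^2-\tfrac12\operatorname{tr}(TQ_iT)+\tfrac12d\kappa^2 .
$$
We use the bounds
$$
|y_i-Q_i\mu_i|^2\le(1+d^{-2})|y_i|^2+2d^2\kappa^2|\mu_i|^2,\qquad
\operatorname{tr}(TQ_iT)\ge\operatorname{tr}Q_i-\kappa|R|_F^2 .
$$
Summed over $i$, the terms involving $\kappa$ contribute at most
$$
4d^4\kappa^2r+\tfrac12\kappa d^2r+\tfrac12nd\kappa^2\le\varepsilon_*(1+r).
$$
The expectation over $u$ is therefore at most
$$
\exp\Big\{\varepsilon_*(1+r)+\frac q{\sqrt d}\langle\mu,Jv\rangle+\frac12\langle v,Bv\rangle\Big\},
\qquad B=\frac{q^2}d\{(1+d^{-2})J^\top J-\operatorname{diag}(J^\top J)\}.
$$

**Step 2: integration over $v$.** Drop the remaining restriction on $v$. From $|J|_F^2\le n^2\ell^6$ and $|J^\top J|_F\le\|J\||J|_F$, we get
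$$
\|B\|\le\frac{2\varepsilon^2s^2}{d^2}\le\frac12,\qquad 0\le d\operatorname{tr}B\le\varepsilon_*,\qquad d|B|_F^2\le\varepsilon_*s^2 .
$$
The bounds on $\mu$ and $\nu$ also give
$$
\tfrac12\langle\nu,B\nu\rangle+\Big|\frac q{\sqrt d}J^\top\mu+B\nu\Big|_F^2\le\varepsilon_*s^2r .
$$
Substitute $v=\nu+g_2T$, and apply Inequality 1 with quadratic part $B\otimes T^2$. The expectation over $(u,v)$ is at most
$$
\exp\{\mathcal A+\varepsilon_*(1+r)(1+s^2)\},
$$
where
$$
\mathcal A=\frac q{\sqrt d}\langle\mu,J\nu\rangle=\langle u',Lv'\rangle,\qquad L=\frac qd\,\tilde D\circ(\mu\nu^\top).
$$
By the Cauchy–Schwarz inequality, it remains to prove
$$
\mathbb Ee^{2\mathcal A}\lesssim1\qquad\text{and}\qquad\mathbb E\big[\mathbf 1_{\mathcal E'}\exp\{\varepsilon_*(1+r)(1+s^2)\}\big]\lesssim1. \tag{F.2}
$$

**Step 3: the first bound in (F.2).** Inequality 2 gives $\|L\|\le4\varepsilon$. In addition,
$$
|L|_F\le4\varepsilon\ell^2w\sqrt{r/n},\qquad|\mu'\nu'^\top|_F\le4w'\sqrt{nr'},\qquad\|\mu'\|^2+\|\nu'\|^2\le8n .
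$$
Given $(R,R')$, the quadratic part of $2\mathcal A$ in $(g_1',g_2')$ is bilinear and so has trace zero. Inequality 1 yields
$$
\log\mathbb E(e^{2\mathcal A}\mid R,R')\le2|L|_F|\mu'\nu'^\top|_F+4(8n+d)|L|_F^2\le\varepsilon_*(w^2r+w'^2r').
$$

Call a variable $x$ *light* if $\mathbb E\exp(x^2/C)\le2$ for an absolute constant $C$. By Inequality 4 and $d^3\le n$, both $w$ and $z=(\sqrt n|R|_F-d)_+$ are light. We have
$$
r\le2+2z^2/d^2. \tag{F.3}
$$
Since $w\le d$, it follows that $w^2r\le2w^2+2z^2$. The same holds for the primed variables. Hölder's inequality now gives the first bound in (F.2).

**Step 4: the second bound in (F.2).** On $\mathcal E'$, (F.3) and $s\le4d$ imply
$$
(1+r)(1+s^2)\le3(1+s^2)+34z^2 .
$$
It therefore suffices to show that, on $\mathcal E'$, $s$ is at most $\ell^3$ times a light variable.

Put $h=nd^{-3/2}\ge\sqrt n$, so that $s=\|J\|/h$. Write $J=J_0+J_1$, where
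$$
J_0=\tilde D\circ(\mu'v'^\top)/\sqrt d,\qquad J_1=\tilde D\circ(g_1'T'v'^\top)/\sqrt d .
$$
On $\mathcal E'$, Inequality 2 gives $\|J_0\|\le4hw'$.

For an $n\times d$ matrix $x$, let $N(x)$ be the operator norm of the $nd\times n$ matrix whose entry in row $(i,m)$ and column $j$ is $\tilde D_{ij}x_{jm}/\sqrt d$. Then $N$ is a seminorm, and
$$
N(x)^2=d^{-1}\|(\tilde D^\top\tilde D)\circ(xx^\top)\|,\qquad N(xT')\le N(x),\qquad N(x)\le2h\max_j|x_j| .
$$
The last bound again uses Inequality 2.

Condition on $(R',v')$, with $v'$ satisfying (E1). The matrix $J_1$ is linear in $g_1'$ and has independent rows. It satisfies
$$
\|\mathbb EJ_1J_1^\top\|\le2\ell^4n,\qquad\|\mathbb EJ_1^\top J_1\|\le N(v')^2,\qquad\|J_1\|\le2\ell^2\sqrt n\,|g_1'|_F .
$$
By Inequality 3, there is a light $x_1\ge0$ such that, on $\mathcal E'$,
$$
\|J_1\|\lesssim\sqrt\ell\,\{\ell^2h+N(v')\}+\ell^2hx_1 .
$$

Next, $N(v')\le N(\nu')+N(g_2')\le4hw'+N(g_2')$. The matrix defining $N(g_2')$ is linear in $g_2'$. Its two variance parameters are at most $\ell^4n$ and $\|\tilde D\|^2/d\le4h^2$, and $N(g_2')\le2h|g_2'|_F$. Inequality 3 gives
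$$
N(g_2')\lesssim\ell^{5/2}h+hx_2
$$
for another light $x_2\ge0$.

Combining these bounds, $s\lesssim\ell^3(1+w'+x_1+x_2)$ on $\mathcal E'$. Hölder's inequality gives the second bound in (F.2), and the lemma follows. $\square$
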